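# Convex Learning over Networks with Optimal Communication Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn a common model from separate data streams can shorten training by cooperating, but every message uses network resources. This paper determines, up to subpolynomial factors, how many messages are needed for smooth convex learning from stochastic gradients in high dimension. If the $p$-th derivative of the objective is Lipschitz, a team of $M$ agents reaches error $\varepsilon$ with full linear speedup using about $\varepsilon^{-2/(3p+1)}$ transmissions per agent. This is the iteration count of an optimal method with exact derivatives up to order $p$, although the agents see only noisy gradients. No algorithm does better, even with data-dependent triggers and unlimited message length. We also determine the optimal number of communication rounds, which for $p=2$ closes a gap left by Woodworth, Bullins, Shamir and Srebro (2021). Together the results show that selective communication beats periodic communication by a factor polynomial in the number of agents.

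## 1. Introduction

In sensor networks, vehicle fleets and federated learning systems, data arrive at many locations at once. A team of $M$ agents collects data $M$ times faster than one agent, and one hopes that it also learns $M$ times faster. This requires sharing information over links that are slow or costly. The basic design question is how rarely the agents can transmit without losing the speedup.

One line of work lets all agents communicate periodically. For smooth convex objectives, accelerated minibatch methods reach error $\varepsilon$ in about $\varepsilon^{-1/2}$ rounds (Lan, 2012; Dekel et al., 2012), and Woodworth et al. (2021) proved this optimal. For quadratic objectives one round suffices (Woodworth et al., 2020). The range between these extremes is less well understood. For objectives with a Lipschitz Hessian, Yuan and Ma (2020) gave an algorithm and Woodworth et al. (2021) gave a lower bound, and the two differ polynomially.

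A second line lets each agent decide when to transmit. Chen et al. (2018) skip gradients that have changed little. Gatsis (2021) transmits an update when it lowers the cost enough. That paper proves a tradeoff between communication and performance for linear regression with two agents, and leaves general convex problems and larger networks open. Lower bounds for periodic communication do not limit the number of messages sent by such rules.

The present paper gives the optimal tradeoff for both kinds of communication and for every order of smoothness. Three conclusions follow.

- The optimal number of transmissions per agent equals the oracle complexity of noiseless optimization with derivatives up to order $p$.
- The optimal number of rounds is larger, by a factor of up to $M^{(p-1)/(3p+1)}$. Periodic schemes therefore waste this factor in transmissions.
- The optimum is attained by a schedule drawn before any data are seen. In the worst case, triggering on the data brings no further polynomial gain.

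Section 2 defines the problem. Section 3 presents the algorithm and the matching lower bounds, and Section 4 evaluates them in a standard regime. Two technical arguments are given in the Appendix.

## 2. Problem Setup

A server and $m$ agents want to minimize a convex cost $J:\mathbb R^n\to\mathbb R$. Fix an integer $p\ge2$. We assume that $J$ has a minimizer $w^*$ with $\|w^*\|\le B$, and that
$$
\|\nabla J(w)-\nabla J(w')\|\le H\|w-w'\|,\qquad \|\nabla^pJ(w)-\nabla^pJ(w')\|\le L\|w-w'\|.
$$
Norms are Euclidean or the induced operator norms. Linear regression has $L=0$. Since $L$ is only an upper bound, we take $L>0$, as small as we like.

An agent that queries a point $w$ uses fresh data to obtain a stochastic gradient $g$ with
$$
\mathbb E g=\nabla J(w),\qquad \mathbb E\|g-\nabla J(w)\|^2\le\sigma^2. \tag{1}
$$
The law of $g$ depends only on $w$ and is the same for all agents.

For a target error $\varepsilon\le HB^2/8$, define
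$$
N=\frac{\sigma^2B^2}{\varepsilon^2},\qquad \kappa=\frac{HB^2}{\varepsilon},\qquad K_p=\Big(\frac{LB^{p+1}}{\varepsilon}\Big)^{\frac2{3p+1}},\qquad q=\frac{3p+1}{p-1}.
$$
Here $N$ is the sample complexity and $\sqrt\kappa$ is the number of sequential gradient steps needed without noise (Nemirovski and Yudin, 1983). The number $K_p$ is the complexity of optimization with exact derivatives up to order $p$ (Monteiro and Svaiter, 2013; Arjevani et al., 2019; Gasnikov et al., 2019). Our bounds are expressed through
$$
\Gamma(x)=\min\{\sqrt\kappa,\;1+K_p\,x\}.
$$
Constants written $c$, $c_0$ or $O(\cdot)$ depend only on $p$.

### 2.1 Communication-efficient learning problem

An algorithm runs for $T$ iterations. At iteration $t$, each agent $i$ queries one point of its choice. It then makes a decision $\alpha_t^i\in\{0,1\}$ on whether to transmit. Queries, decisions and messages may depend on everything the agent has observed, including the silence of others, and on shared randomness. Messages have unlimited length, and the server relays them to all agents for free.

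At the end the server outputs $\hat w$. The algorithm *reaches error $\varepsilon$* if $J(\hat w)-J(w^*)\le\varepsilon$ with probability at least $2/3$, for every cost and gradient law as above. It uses $C$ *transmissions* and $R$ *rounds* if, in every run,
$$
\sum_{t,i}\alpha_t^i\le C,\qquad \sum_t\max_i\alpha_t^i\le R .
$$
One agent alone needs about $\sqrt\kappa+N$ iterations. Communication therefore matters when $\sqrt\kappa\le T\ll N$.

**Remark 1 (Scope of the setup).** The variance bound (1) is required at every point, as in the analyses of Gatsis (2021) and Woodworth et al. (2021). It holds for logistic regression with bounded features. For least squares with random features it is an idealization. Each data point yields a single gradient. The lower bounds concern high dimension, with queries and outputs confined to a ball of arbitrary fixed radius. Our algorithm has this property.

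## 3. Proposed communication-efficient learning

Suppose the whole team has measured the gradient accurately at a point $w$. To explore a nearby point $w+v$, it remains to measure the change in the gradient. When the Hessian varies slowly, this change can be read from a stretched displacement:
$$
\nabla J(w+v)-\nabla J(w)\approx\frac{\nabla J(w+2tv)-\nabla J(w+tv)}{t}.
$$
Dividing by $t$ also divides the noise by $t$. A much smaller team can therefore explore the neighborhood while the other agents stay silent. That team can in turn delegate to a still smaller one.

Acceleration is sensitive to biased gradients. It is therefore important that the approximation is the exact gradient of a nearby function, as the next lemma shows for every $p$.

**Lemma 1 (Stretched surrogate).** *Let $G:\mathbb R^n\to\mathbb R$ have an $L_G$-Lipschitz $p$-th derivative and unbiased stochastic gradients of variance at most $\sigma_G^2$. Fix vectors $w,\hat g$ and a number $t\ge1$. There is a function $\tilde G$ such that, whenever $\|v\|\le r$,*
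$$
\|\nabla\tilde G(w+v)-\nabla G(w+v)\|\le\|\hat g-\nabla G(w)\|+c_0L_G(tr)^{p-1}r,
$$
$$
\|\nabla^2\tilde G(w+v)-\nabla^2G(w+v)\|\le c_0L_G(tr)^{p-1}.
$$
*Moreover $\nabla^p\tilde G$ is $c_0L_Gt^{p-1}$-Lipschitz on $\mathbb R^n$. At any point, $p$ stochastic gradients of $G$ give an unbiased estimate of $\nabla\tilde G$ with variance at most $c_0\sigma_G^2/t^2$.*

**Proof.** Let $e_1,\dots,e_p$ be the Lagrange polynomials for the nodes $1,\dots,p$. Put $s_i=it$ and $d_i=e_i(1/t)-e_i(0)$. Then $|d_i|=O(1/t)$, and every polynomial $f$ of degree at most $p-1$ satisfies
$$
f(1)-f(0)=\sum_i d_if(s_i). \tag{2}
$$
Define $\tilde G(w+v)=\langle\hat g,v\rangle+\sum_i(d_i/s_i)\,G(w+s_iv)$. Then
$$
\nabla\tilde G(w+v)=\hat g+\sum_id_i\nabla G(w+s_iv),\qquad \nabla^2\tilde G(w+v)=\sum_id_is_i\nabla^2G(w+s_iv).
$$

The map $s\mapsto\nabla G(w+sv)$ is within $L_G(sr)^p$ of its Taylor polynomial of degree $p-1$. Applying (2) to that polynomial gives the first bound. Likewise $s\mapsto s\nabla^2G(w+sv)$ is within $sL_G(sr)^{p-1}$ of a polynomial of degree $p-1$ that vanishes at $0$. This gives the second bound.

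The Lipschitz constant of $\nabla^p\tilde G$ is at most $L_G\sum_i|d_i|s_i^p$. Independent queries at the points $w+s_iv$ give variance at most $\sigma_G^2\sum_id_i^2$. ∎

To apply the lemma recursively we use a normalized subproblem. A *task* consists of:

- a compact convex set $\mathcal K$ of diameter at most $1$;
- a function $\Phi$ with $I\preceq\nabla^2\Phi\preceq hI$ on $\mathcal K$, whose $p$-th derivative is $L_\Phi$-Lipschitz on $\mathbb R^n$;
- unbiased stochastic gradients of $\Phi$ on $\mathbb R^n$, with variance at most $\sigma_\Phi^2$.

The task has *type* $(h,S,W)$ if $\sigma_\Phi^2\le S$ and $\sigma_\Phi^2L_\Phi^{2/(p-1)}\le W$. To *solve* it is to return a point of $\mathcal K$ that, with probability at least $0.9$, lies within $1/16$ of the minimizer of $\Phi$ over $\mathcal K$. A *minibatch* is an average of stochastic gradients at one point.

The following key fact is proved in the Appendix.

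**Lemma 2 (Delegation).** *A task of type $(h,S,W)$ can be solved in either of two ways.*

*(a) With $O(\sqrt h)$ minibatches of total size $O(\sqrt h+S)$.*

*(b) For any $a\ge1$ and $l=1+\log a$, with $O(al^2)$ minibatches of total size $O(l^4(a+S))$, together with the solution of $O(al^2)$ tasks of type*
$$
\big(3+2h/a^2,\;W',\;W'\big),\qquad W'=O\big(W/a^{q+1}\big).
$$
*A minibatch for one of these new tasks is computed from at most $p$ minibatches of the same size for the original task.*

*In both cases the order and sizes of the requests are independent of the data.*

We also use the standard *majority rule*. Suppose a procedure lands within distance $\delta$ of a target with probability at least $0.8$. Run it $O(\log(1/\eta))$ times, and return an output that has more than half of the outputs within distance $2\delta$, or any output if none does. By Hoeffding's inequality and the triangle inequality, the result is within $3\delta$ of the target with probability at least $1-\eta$.

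**Theorem 1 (Convergence).** *For all integers $1\le M\le m$ and $D\ge1$, there is an algorithm that reaches error $\varepsilon$ using $M$ agents and*
$$
T\le\Lambda\Big(\sqrt\kappa+\frac NM\Big),\qquad C\le\Lambda\,M\,\Gamma\big(M^{q^{-D}}\big),\qquad R\le\Lambda\,\Gamma\big(M^{1/q}\big),
$$
*where $\Lambda=(\log\kappa)^{O(D)}$. Its expected error is $O(\varepsilon)$. Each message is one vector in $\mathbb R^n$, and the transmission schedule is independent of the data.*

**Proof.** We write $\lesssim$ for inequality up to a factor $(\log\kappa)^{O(D)}$.

*Step 1: reduction to tasks.* Set
$$
i_*=\lceil\log_2\kappa\rceil,\qquad \varepsilon'=\frac{\varepsilon}{i_*+2},\qquad r_i=2^{-i}B,\qquad \mu_i=\frac{\varepsilon'}{r_i^2}.
$$
Then $\mu_{i_*}\ge H$. Start from $\Phi_{-1}=J$, $u_{-1}=w^*$ and $w_0=0$. For $i=0,\dots,i_*$, let
$$
\Phi_i=\Phi_{i-1}+\frac{\mu_i}2\|\cdot-w_i\|^2,
$$
and let $u_i$ be its minimizer over $\mathbb R^n$.

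We maintain $\|w_i-u_{i-1}\|\le r_i$. Since $\Phi_i(u_i)\le\Phi_i(u_{i-1})$ and $u_{i-1}$ minimizes $\Phi_{i-1}$, this gives
$$
\|u_i-w_i\|\le r_i,\qquad \min\Phi_i\le\min\Phi_{i-1}+\varepsilon'/2.
$$
On the ball $\|x\|\le1/2$, the function $\Phi_i(w_i+2r_ix)/(4\varepsilon')$ is a task of type $(h_0,S_0,W_0)$ with
$$
h_0\lesssim\kappa,\qquad S_0\lesssim N,\qquad W_0\lesssim NK_p^q.
$$
Solve it $O(\log\kappa)$ times and apply the majority rule. This yields $w_{i+1}$ within $3r_i/8\le r_{i+1}$ of $u_i$.

All stages succeed with probability at least $1-1/\kappa$. In that case $\hat w=w_{i_*+1}$ satisfies
$$
J(\hat w)\le\Phi_{i_*}(\hat w)\le J(w^*)+\frac{(i_*+1)\varepsilon'}2+\frac{H+2\mu_{i_*}}2\cdot\frac{r_{i_*}^2}4\le J(w^*)+\varepsilon .
$$
In every run $\|\hat w\|\le2B$, so the error is $O(HB^2)$. The expected error is therefore $O(\varepsilon)$.

*Step 2: repeated delegation.* For $j=1,\dots,D+1$ let $x_j=M^{q^{j-1-D}}$. Thus $x_{j+1}=x_j^q$, $x_D=M^{1/q}$ and $x_{D+1}=M$. Put $\Pi_0=1$ and $\Pi_j=1+K_px_j$. Let $D'$ be the largest $j\le D$ with $\Pi_j\le\sqrt\kappa$.

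The tasks of Step 1 have depth $0$. At each depth $j<D'$ apply Lemma 2(b) with $a=\Pi_{j+1}/\Pi_j$. At depth $D'$ apply Lemma 2(a).

By induction there are $\lesssim\Pi_j$ tasks of depth $j$. For $j\ge1$ their type $(h_j,S_j,W_j)$ satisfies
$$
\Pi_j^2h_j=3\Pi_j^2+2\Pi_{j-1}^2h_{j-1}\lesssim\kappa,\qquad S_j=W_j\lesssim\frac{NK_p^q}{\Pi_j^{q+1}}\le\frac{N}{\Pi_j\,x_{j+1}}.
$$
A minibatch at depth $j$ requires at most $p^j$ minibatches of gradients of $J$.

Put $y_0=1$ and $y_j=x_{j+1}$ for $j\ge1$. Lemma 2 now gives three bounds on the minibatches requested at any depth $j\le D'$:

- Their number is $\lesssim\sqrt\kappa$.
- Their total size is $\lesssim\sqrt\kappa+N/y_j$.
- If $j<D$, their number is also $\lesssim\Gamma(x_{j+1})$. Indeed, for $j<D'$ it is $\lesssim\Pi_{j+1}\le\sqrt\kappa$, and for $j=D'<D$ it is $\lesssim\sqrt\kappa<\Pi_{j+1}$.

*Step 3: assignment to agents.* Agent 1 carries out the computation and finally sends $\hat w$ to the server. Minibatches of depth $j$ are shared among the first $M_j=\lceil M/y_j\rceil$ agents. Agent 1 announces the point, and each member returns the average of its share. A minibatch of size $b$ takes at most $b/M_j+2$ iterations, $M_j+1$ transmissions and two rounds. At depth $D$ we have $M_D=1$, so nothing is transmitted.

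Each depth therefore takes $\lesssim\sqrt\kappa+N/M$ iterations and $\lesssim\Gamma(x_D)$ rounds. Depth $0$ uses $\lesssim M\Gamma(x_1)$ transmissions. A depth $1\le j<D$ uses
$$
\lesssim\frac{M}{x_{j+1}}\,\Gamma(x_{j+1})\le M\Gamma(1)
$$
transmissions. Summing over depths proves the theorem. ∎

Since $q>3$, a depth $D$ of order $\log\log M$ makes $M^{q^{-D}}\le2$. The average agent then transmits about $\Gamma(1)$ times. A few agents transmit often, and most transmit rarely.

The next result shows that no rule for choosing transmissions improves on these bounds.

**Theorem 2 (Necessary communication).** *Let $\sqrt\kappa\le T\le2^{-15}N$ and put $M=N/T$. Fix any number of agents $m$ and any radius $\bar B$. In all sufficiently large dimensions, an algorithm that reaches error $\varepsilon$ in $T$ iterations, with queries and output of norm at most $\bar B$, must have*
$$
C\ge\frac{c\,M\,\Gamma(1)}{\log(mT)},\qquad R\ge\frac{c\,\Gamma(M^{1/q})}{\log(mT)}.
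$$
*In some run, at least $M/1024$ distinct agents transmit.*

**Proof.** We construct random problems on which a cheaper algorithm succeeds with probability less than $2/3$. We may fix the algorithm's own randomness. Every agent can compute the output, so we treat it as a query of agent 1 at iteration $T+1$. Put $\Lambda_0=\log(100mT^2)$. The bound on $R$ is proved in the Appendix.

*Step 1: three tools.*

**Forced runs.** A *pattern* is a table of decisions $(\alpha_t^i)$. In the run forced by a pattern, agents transmit exactly as the table says, sending an empty message if necessary. A real run coincides with the run forced by its own pattern. There are only $2^{mT}$ patterns, so a union bound over them accounts for all information carried by timing and silence.

**Small bias.** Let $\delta=1/(100mT)$. Suppose $g_0$ has variance at most $\sigma^2/2$ and bias of norm at most $\sigma\sqrt{\delta/2}$. Take an independent $\xi\sim\mathrm{Bernoulli}(\delta)$ and set
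$$
g=g_0+\frac{\xi}{\delta}\big(\nabla J(w)-\mathbb Eg_0\big).
$$
Then $g$ satisfies (1), and with probability at least $0.99$ we have $g=g_0$ at every query. It suffices to analyze $g_0$.

**Guessing a direction.** Let $v$ be uniform on the unit sphere of $\mathbb R^k$. Suppose $z\in\mathbb R^k$ is computed from at most $\nu$ observations. Given $v$ and the past, each observation is Gaussian with covariance $s^2I$ and a mean of norm at most $\mu$. Then
$$
\frac{\nu\mu^2}{s^2}\le\frac{k}{16}\quad\Longrightarrow\quad\mathbb P\big(\langle v,z\rangle>\|z\|/2\big)\le e^{-k/32}. \tag{3}
$$
Indeed, if all means are replaced by zero, then $z$ is independent of $v$, and the spherical cap bound gives probability at most $e^{-k/8}$. The likelihood ratio with respect to that experiment has second moment at most $e^{\nu\mu^2/s^2}$. The Cauchy–Schwarz inequality gives (3).

*Step 2: many agents must transmit.* Take $J(w)=4\varepsilon\|w-Bv\|^2/B^2$, with $v$ uniform on the unit sphere of $\mathbb R^n$. Add Gaussian noise of covariance $\sigma^2I/n$ to the gradient. Error at most $\varepsilon$ means $\|\hat w-Bv\|\le B/2$, which implies $\langle v,\hat w\rangle>\|\hat w\|/2$.

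Fix a pattern with at most $M/1024$ distinct transmitters. The output depends on at most $N/1024$ gradients. After a known term is subtracted, each has a mean of norm $8\varepsilon/B$. So (3) applies with $k=n$. For large $n$, a union bound over patterns proves the last claim of the theorem. In particular $C\ge M/1024$ and $R\ge1$.

*Step 3: a chain of hidden directions.* Let $K=\lfloor c\min\{\sqrt\kappa,K_p\}/\Lambda_0\rfloor$ with $c$ small. If $K=0$, Step 2 already gives the bound on $C$. Otherwise $1\le K\le T$, and we set
$$
b=\frac B{\sqrt K},\qquad\tau=\frac b{16K},\qquad\gamma=\frac{8\varepsilon}b,\qquad\beta=\frac{\Lambda_0}\tau .
$$
Let $U_1,\dots,U_K\in\mathbb R^{n\times k}$ be the blocks of a uniformly random orthonormal frame. Let $v_1,\dots,v_K$ be independent uniform unit vectors in $\mathbb R^k$. Write $z_i=U_i^Tw$ and $\varphi(z)=\sqrt{\|z\|^2+\tau^2}$. Define
$$
f_i(z)=\varphi(z-bv_i)+\tfrac12\varphi(z)-b,\qquad
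J_\ell(w)=\frac\gamma\beta\log\sum_{i\le\ell}e^{\beta(f_i(z_i)-4i\tau)},\qquad J=J_K .
$$

The function $J$ is convex. Each $f_i$ is minimized on the segment $[0,bv_i]$, so $J$ has a minimizer of norm at most $B$.

Along any line, the $j$-th derivative of $\varphi$ is $O(\tau^{1-j})$. The $j$-th derivative of the log-sum-exp function is a joint cumulant, so it is bounded by a constant times the product of the maximum norms of its arguments. Since $\beta\ge1/\tau$, the chain rule gives, for $1\le j\le p$,
$$
\|\nabla^{j+1}J\|=O(\gamma\beta^j)=O\big(\varepsilon\,\Lambda_0^{\,j}K^{(3j+1)/2}/B^{j+1}\big).
$$
For small $c$ this is at most $H$ when $j=1$, and at most $L$ when $j=p$.

Say that $w$ *passes link $i$* if $f_i(z_i)<0$. Since $\varphi(z-bv_i)\ge b-\langle v_i,z\rangle$, passing implies
$$
\langle v_i,z_i\rangle>\|z_i\|/2. \tag{4}
$$
Taking $z_i=bv_i$ for all $i$ shows that $\min J\le-\gamma b/2=-4\varepsilon$. A point that fails some link has $J\ge-4K\tau\gamma=-2\varepsilon$. A successful output must therefore pass every link.

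*Step 4: the stochastic gradients.* For $i\le K$, let $\ell_i(w)$ be the smallest $\ell<i$ such that $w$ fails link $\ell$ and $\|z_j\|\le\tau$ for all $\ell<j\le i$. Put $\ell_i(w)=i$ if there is no such $\ell$.

With $\ell=\ell_i(w)$ and $\nabla J_0=0$, the oracle $\mathcal O_i$ returns
$$
\nabla J_\ell(w)+\zeta_0\nabla J_{\ell-1}(w)+\gamma U_\ell\zeta,\qquad(\zeta_0,\zeta)\sim\mathcal N(0,s^2I_{k+1}),\quad s^2=\frac{\sigma^2}{4\gamma^2k}.
$$
The agents receive $g_0$ from $\mathcal O_K$.

Since $\|\nabla f_i\|\le3/2$, the variance is at most $\sigma^2/2$ for $k\ge3$. If $\|z_j\|\le\tau$ then $f_j(z_j)\le3\tau$. Each omitted term of the sum therefore has relative weight at most $e^{-\beta\tau}$, and the bias is at most $3\gamma Ke^{-\Lambda_0}$. This meets the requirement of Step 1, because $\gamma=8\sigma\sqrt{K/N}\le\sigma$ and $K\le T$.

The oracles have two further properties.

**(i)** If $w$ fails link $i$ and $\|z_j\|\le\tau$ for all $j>i$, then $\mathcal O_K$ and $\mathcal O_i$ agree at $w$.

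**(ii)** The oracle $\mathcal O_i$ depends only on $(U_j,v_j)_{j\le i}$. It depends on $v_i$ only through a Gaussian vector with covariance $s^2I$ and a mean of norm at most $2$.

Property (i) is immediate from the definition. For (ii), note that $\ell_i(w)$ does not involve $v_i$. Also
$$
\nabla J_i=(1-\omega)\nabla J_{i-1}+\gamma\omega\, U_i\nabla f_i(z_i)
$$
for a weight $\omega\in[0,1]$. The required vector is $(\zeta_0-\omega,\ \zeta+\omega\nabla f_i(z_i))$.

*Step 5: counting transmissions.* A *schedule* is a pattern together with times $1=t_0\le t_1\le\dots\le t_K\le T+1$. Stage $i$ consists of the iterations $t_{i-1}\le t<t_i$. Let $C_i$ be the number of transmissions in that stage. In the run forced by a schedule, stage $i$ is answered by $\mathcal O_i$, and iterations from $t_K$ onward by $\mathcal O_K$. Put
$$
\nu=\frac{\sigma^2}{256\gamma^2}=\frac{N}{2^{14}K}.
$$

Fix a schedule and an index $i$, and suppose $(C_i+1)(t_i-t_{i-1})\le\nu$. An agent's query at time $t_i$ depends on $v_i$ only through the stage-$i$ observations of that agent and of the transmitters in the stage. There are at most $\nu$ such observations. By (ii), (3) and (4), the query passes link $i$ with probability at most $e^{-k/32}$.

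Also, for every schedule, queries up to time $t_i$ depend on the frame only through $U_1,\dots,U_i$. For $j>i$ they therefore satisfy $\mathbb E\|z_j\|^2\le k\bar B^2/(n-Kk)$.

The number of schedules does not depend on $k$ or $n$. Take $k$ large and then $n$ large. With probability at least $0.99$, the following hold for every schedule and every $i$:

- Queries up to time $t_i$ have $\|z_j\|\le\tau$ for all $j>i$.
- If a query at time $t_i$ passes link $i$, then $(C_i+1)(t_i-t_{i-1})>\nu$.

On this event, consider a successful real run. Let $t_i$ be the first time, not before $t_{i-1}$, at which some query passes link $i$. These times exist because the output passes every link. No query in stage $i$ passes link $i$. By (i) and induction on time, the real run equals the run forced by this schedule. The Cauchy–Schwarz inequality now gives
$$
(C+K)\,T\ge\sum_i(C_i+1)\sum_i(t_i-t_{i-1})\ge\nu K^2=2^{-14}NK .
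$$
Since $M\ge2^{15}$, we conclude that $C\ge2^{-15}MK$. ∎

To compare the two theorems, take $D$ of order $\log\log N$, so that $\Lambda=\exp(O((\log\log N)^2))$. Suppose $2\Lambda\sqrt\kappa\le T\le2^{-15}N$ and $m\ge\lceil2\Lambda N/T\rceil$, and apply Theorem 1 with $\lceil2\Lambda N/T\rceil$ agents. Up to a factor $N^{o(1)}\log(2m)$, the least number of transmissions is
$$
\boxed{\;C\approx\frac{\sigma^2B^2}{\varepsilon^2T}\cdot\min\Big\{\Big(\frac{HB^2}\varepsilon\Big)^{1/2},\ 1+\Big(\frac{LB^{p+1}}\varepsilon\Big)^{\frac2{3p+1}}\Big\}\;}
$$
and the least number of rounds is $\Gamma((N/T)^{1/q})$. One algorithm attains both.

### 3.1 Periodic communication scheme

In a periodic scheme, $M$ agents all transmit once every $T/R$ iterations. Any algorithm can be put in this form by delaying each round to the next slot. This increases $T$ and $R$ by a constant factor.

Apply Theorem 1 with $D=1$, using only as many agents as the deadline requires, and solve for $\varepsilon$. If one agent is enough, it works alone. Provided $R$ exceeds a fixed power of $\log\kappa$, the resulting error is, up to logarithmic factors,
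$$
\frac{HB^2}{T^2}+\frac{\sigma B}{\sqrt{MT}}+\min\Big\{\frac{HB^2}{R^2},\ \frac{L^{1/p}\sigma^{1-1/p}B^2}{(T/R)^{(p-1)/(2p)}R^2},\ \frac{\sigma B}{\sqrt T}\Big\}. \tag{5}
$$
For $p=2$, in the nontrivial range below $HB^2$, this matches the lower bound of Woodworth et al. (2021, Section 4) up to logarithmic factors. They left open whether that bound can be attained.

Periodic schemes are nevertheless wasteful in transmissions. With $M=N/T$, Theorem 2 shows that they need about $M\,\Gamma(M^{1/q})$ transmissions. The selective scheme needs about $M\,\Gamma(1)$.

**Remark 2 (Other approaches in the literature).** Several ingredients are borrowed.

- Extrapolated gradient queries reduce variance in Arnold et al. (2019) and Cutkosky and Mehta (2020). High-order difference formulas for noisy optimization go back to Polyak and Tsybakov (1990).
- Correcting a cheap local model by an accurate global gradient is the idea of Shamir et al. (2014).
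- Lemma 2 uses the accelerated method of Lan (2012) and the multilevel estimator of proximal points of Asi et al. (2021). Step 1 of Theorem 1 follows Allen-Zhu (2018) and Davis et al. (2021).
- The chain in Theorem 2 builds on Nemirovski (1994) and the smoothing of Garg et al. (2021). The bound on rounds adapts the construction of Woodworth et al. (2021) to all $p$ and to adaptive timing.

In the construction of Woodworth et al., one lucky sample reveals a link, so one triggered message per link would suffice. The Gaussian links used here force many agents to contribute to each link. To our knowledge, this argument and the recursive delegation to shrinking teams are new.

Bullins et al. (2021) save rounds with a stronger oracle that supplies Hessian-vector products. Recent work on network topology and bandwidth (Kluger et al., 2026; Tyurin, 2026) addresses different constraints.

## 4. Numerical results

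We evaluate the bounds for $H=L=\sigma=B=1$ and $M=T=\sqrt N$. The target $\varepsilon=N^{-1/2}$ is the accuracy of a centralized learner holding all the data. The table gives the orders implied by Theorems 1 and 2, without subpolynomial factors. The entries are not simulations.

| Objective | Optimal transmissions per agent | Optimal rounds, and transmissions per agent if periodic |
|---|---|---|
| Lipschitz gradient only | $N^{1/4}$ | $N^{1/4}$ |
| $p=2$ | $N^{1/7}$ | $N^{3/14}$ |
| $p=3$ | $N^{1/10}$ | $N^{1/5}$ |
| General $p$ | $N^{1/(3p+1)}$ | $N^{(p+1)/(6p+2)}$ |
| Quadratic ($L=0$) | $1$ | $1$ |

The upper bounds in the first and last rows were known. For $p=2$, the guarantees of accelerated minibatching and of Yuan and Ma (2020) both require at least $N^{1/4}$ rounds in this regime.

Logistic regression with bounded features and a bounded minimizer satisfies the assumptions for every $p$. It can therefore be learned with essentially full speedup and $N^{o(1)}$ transmissions per agent on average.

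## 5. Concluding remarks

We determined the number of transmissions and rounds needed for smooth convex learning over a network, at every order of smoothness. Selective communication gives a polynomial advantage over periodic communication. In the worst case, the whole advantage is obtained by letting agents transmit at different frequencies.

Triggers based on the data may still help on particular distributions. Other open directions are the removal of the subpolynomial factor, the low-dimensional case, and agents with different data distributions.

## Appendix A. Technical Results

### Proof of Lemma 2

*An accelerated method.* Put $\theta=10^{-5}$. Let $\Psi$ be $\tfrac12$-strongly convex on $\mathcal K$, with $\lambda$-Lipschitz gradient, $\lambda\ge1$, and minimizer $u$ over $\mathcal K$. Suppose that at any point of $\mathcal K$ we can estimate $\nabla\Psi$ with an error $e$ that satisfies, given the past,
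$$
\|\mathbb Ee\|\le\theta,\qquad\mathbb E\|e\|^2\le\theta^2\sqrt\lambda. \tag{6}
$$
We claim that $k=\lceil2\sqrt{\lambda/\theta}\,\rceil$ estimates locate $u$ within $1/16$ with probability at least $0.96$.

Let $b_t=t/(4\lambda)$, $A_t=\sum_{s\le t}b_s$ and $x_0=z_0\in\mathcal K$. Iterate
$$
y_t=\frac{A_{t-1}x_{t-1}+b_tz_{t-1}}{A_t},\quad z_t=\mathrm{Proj}_{\mathcal K}\big(z_{t-1}-b_t(\nabla\Psi(y_t)+e_t)\big),\quad x_t=\frac{A_{t-1}x_{t-1}+b_tz_t}{A_t}.
$$
Since $\lambda b_t^2/A_t\le1/2$, smoothness and convexity give
$$
A_t\Psi(x_t)\le A_{t-1}\Psi(x_{t-1})+b_t\Psi(u)+b_t\langle\nabla\Psi(y_t),z_t-u\rangle+\tfrac14\|z_t-z_{t-1}\|^2 .
$$
By the projection inequality and Young's inequality, the last two terms sum to at most
$$
\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2-b_t\langle e_t,z_{t-1}-u\rangle+b_t^2\|e_t\|^2 .
$$
Summing over $t$ and using (6), we obtain
$$
\mathbb E\Psi(x_k)-\Psi(u)\le\frac1{2A_k}+\theta+b_k\theta^2\sqrt\lambda\le3\theta .
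$$
Hence $\mathbb E\|x_k-u\|^2\le12\theta$, and Markov's inequality proves the claim.

*Part (a).* Apply the claim with $\Psi=\Phi$, $\lambda=h$ and minibatches of size $\lceil S/(\theta^2\sqrt h)\rceil$.

*Part (b).* Put $\lambda=a^2$. For $y\in\mathbb R^n$ let
$$
G(x)=\Phi(x)+\frac\lambda2\|x-y\|^2 .
$$
Let $P(y)$ be the minimizer of $G$ over $\mathcal K$, and let $\Psi(y)$ be the minimum value. This Moreau envelope has gradient $\lambda(y-P(y))$, which is $\lambda$-Lipschitz. It is $\lambda/(1+\lambda)$-strongly convex, and its minimizer is the minimizer of $\Phi$ over $\mathcal K$. It suffices to estimate $P(y)$, for $y\in\mathcal K$, well enough for (6).

*Halving the distance to $P(y)$.* Suppose $w\in\mathcal K$ is within $r$ of $P(y)$. Let $\mathcal K'=\{x\in\mathcal K:\|x-w\|\le r\}$. Define $\rho$ by $c_0L_\Phi\rho^{p-1}=\lambda/48$, and put $t=\max\{1,\rho/r\}$.

If $r\ge\rho$, set $\tilde G=G$. Otherwise take a minibatch $\hat g$ at $w$ of size $O(1+S/(\lambda r)^2)$, so that $\|\hat g-\nabla G(w)\|\le\lambda r/48$ with probability at least $0.95$. Let $\tilde G$ be the surrogate of Lemma 1.

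In both cases, and whatever the value of $\hat g$,
$$
\tfrac\lambda2I\preceq\nabla^2\tilde G\preceq\big(h+\tfrac{3\lambda}2\big)I\quad\text{on }\mathcal K'.
$$
So $\Phi'(x)=\tilde G(w+2rx)/(2\lambda r^2)$, on the set $(\mathcal K'-w)/(2r)$, is a task with Hessian bound $3+2h/a^2$. Its other parameters can be taken to be
$$
\sigma_{\Phi'}^2=O\Big(\frac{\sigma_\Phi^2}{(\lambda tr)^2}\Big),\qquad L_{\Phi'}=O\Big(\frac{L_\Phi(tr)^{p-1}}\lambda\Big).
$$
Since $tr\ge\rho$, both $\sigma_{\Phi'}^2$ and $\sigma_{\Phi'}^2L_{\Phi'}^{2/(p-1)}$ are
$$
O\big(W\lambda^{-2p/(p-1)}\big)=O\big(W/a^{q+1}\big).
$$
This is the type stated in the lemma.

Let $\tilde u$ minimize $\tilde G$ over $\mathcal K'$. When $\hat g$ is accurate, Lemma 1 gives $\|\nabla\tilde G-\nabla G\|\le\lambda r/24$ on $\mathcal K'$. Strong convexity of $G$ and the two optimality conditions give
$$
\lambda\|\tilde u-P(y)\|^2\le\langle\nabla G(\tilde u)-\nabla\tilde G(\tilde u),\,\tilde u-P(y)\rangle,
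$$
so $\|\tilde u-P(y)\|\le r/24$.

Solving the new task therefore gives a point within $r/8+r/24=r/6$ of $P(y)$, with probability at least $0.85$. Repeat the whole attempt $O(l)$ times and apply the majority rule. The result is within $r/2$ of $P(y)$.

Below we perform $O(al)$ halving steps in total. We choose the number of repetitions so that all of them succeed with probability at least $0.98$. For the analysis, replace the output of any failed step by $P(y)$. This changes the run with probability at most $0.02$.

*Removing the bias.* Let $j_*=\lceil\log_2(2\lambda/\theta)\rceil=O(l)$. Starting from $P_0=y$, successive halving steps define points $P_j$ with $\|P_j-P(y)\|\le2^{-j}$ for $j\le j_*$. Put
$$
A=(6j_*/\theta)^2\lambda^{3/2},\qquad \pi_j=\min\{1,\,A4^{-j}\}.
$$
Draw an independent uniform $\xi\in[0,1]$. Compute only those $P_j$ for which $\xi\le\pi_j$, and form
$$
\hat P=P_0+\sum_{j=1}^{j_*}\frac{\mathbf 1\{\xi\le\pi_j\}}{\pi_j}\,(P_j-P_{j-1}).
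$$
Given the full sequence $(P_j)$, the mean of $\hat P$ is $P_{j_*}$. Its root mean square deviation is at most
$$
\sum_{j:\,\pi_j<1}\frac{3\cdot2^{-j}}{\sqrt{\pi_j}}\le\frac{3j_*}{\sqrt A}.
$$
Thus $\lambda(y-\hat P)$ has bias at most $\theta/2$ and root mean square error at most $\theta/2+\theta\lambda^{1/4}/2$. It satisfies (6).

*Resources.* There are $O(a)$ estimates, each with at most $O(l^2)$ attempts. Each attempt uses one new task and at most one minibatch. Step $j$ is performed with probability $\pi_j$, and its minibatches have size $O(1+S4^j/\lambda^2)$. The expected total size is therefore
$$
O\big(al^2(1+SA/\lambda^2)\big)=O\big(l^4(a+S)\big).
$$
Draw all the variables $\xi$ in advance. If the total size would exceed $50$ times this bound, return an arbitrary point of $\mathcal K$. The resource bounds then hold in every run, and the requests depend only on the parameters and these draws. The failure probability is at most $0.04+0.02+0.02<0.1$. ∎

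### Proof of the bound on rounds in Theorem 2

Let $K=\lfloor c\min\{\sqrt\kappa,K_pM^{1/q}\}\rfloor$ with $c$ small. If $K=0$, the bound follows from $R\ge1$. Otherwise $1\le K\le T$, and we set
$$
b=\frac B{\sqrt K},\qquad\lambda=\frac{24\varepsilon K^2}{B^2},\qquad\pi=\frac K{8T},\qquad\rho=\frac{\sigma\sqrt{\pi/2}}\lambda=\frac{B\sqrt M}{96K^{3/2}}.
$$

*The cost.* Let $u_1,\dots,u_K$ be a uniformly random orthonormal frame. Write $z_i=\langle u_i,w\rangle$ and $z_0=b$. Define
$$
\psi(s)=\lambda\rho^2\Big(\sqrt{1+s^2/\rho^2}-1\Big),\qquad J(w)=\sum_{i=1}^K\psi(z_{i-1}-z_i).
$$
This function is convex. It has minimum $0$ at $b\sum_iu_i$, a point of norm $B$. Its gradient is $4\lambda$-Lipschitz, and $\|\nabla^{p+1}J\|=O(\lambda\rho^{1-p})$. For small $c$ these constants are at most $H$ and $L$ respectively.

We have $\psi(s)\ge\lambda s^2/3$ for $|s|\le\rho$. Also $b/(2K)\le\rho$, because $M\ge2^{15}$. If $|z_K|\le b/2$, Jensen's inequality therefore gives
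$$
J(w)\ge K\psi\big(b/(2K)\big)\ge2\varepsilon. \tag{7}
$$

*The stochastic gradients.* Fix a small $\tau\le b/2$. Let $\ell$ be the largest $i\ge1$ with $|z_i|>\tau$, or $0$ if there is none. Put $\bar w=\sum_{1\le i\le\ell}z_iu_i$.

The vector $\nabla J(\bar w)$ lies in the span of $u_1,\dots,u_{\ell+1}$. Its $u_{\ell+1}$ component, which is absent when $\ell=K$, has size at most $\lambda\rho$. Obtain $g_0$ by multiplying that component by $\xi/\pi$, where $\xi\sim\mathrm{Bernoulli}(\pi)$.

The variance is at most $(\lambda\rho)^2/\pi=\sigma^2/2$. The bias is at most $4\lambda\tau\sqrt K$, which meets the requirement of Step 1 for small $\tau$.

*What each agent knows.* Fix the coins $\xi$ for all agents and iterations, and fix a pattern. Give each agent a *level*, initially $0$. The level increases by one, up to $K$, whenever that agent's coin equals $1$. A transmission raises every level to at least that of the sender.

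Consider the forced run in which, for an agent of level $j$, the index $\ell$ is computed among $i\le j$ only. By induction, the view of such an agent depends on the frame only through $u_1,\dots,u_j$. Its query therefore satisfies $\mathbb Ez_i^2\le\bar B^2/(n-K)$ for all $i>j$.

For large $n$, with probability at least $0.99$, all these coordinates have size at most $\tau$, for all queries and all patterns. On this event the real run equals the forced run of its own pattern. By (7), success then requires some agent to reach level $K$.

*Counting rounds.* The number $X$ of ones among $t$ coins satisfies $\mathbb E2^X\le e^{\pi t}$. Take a union bound over all agents and time intervals. With probability at least $0.99$, every agent sees at most $2\pi t+2\Lambda_0$ ones in every interval of length $t$.

The $R$ rounds divide time into at most $R+1$ intervals, and within each interval the agents progress separately. The largest level is therefore at most
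$$
2\pi T+2(R+1)\Lambda_0=K/4+2(R+1)\Lambda_0 .
$$
Success requires $R+1\ge3K/(8\Lambda_0)$. Together with $R\ge1$, this proves the bound. ∎
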